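\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\inc}{\subseteq}
\newcommand{\wh}{\widehat}

\title{Worst-Case Learning across Arbitrarily Many Levels:\\
Linear Filters of Polynomial Order for Known Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-fidelity models lead to a dynamical version of Optimal Recovery,
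in which objects $f_1,f_2,\ldots$ from an $n$-dimensional space are observed linearly
and are linked by symmetric convex bounds on their increments.
This article asks how much of the data must be remembered
when the model and the observation maps are known in advance.
It shows that $O(n^2\log^2(2n))$ numbers, updated by a linear recursion,
suffice to estimate every linear functional of every $f_t$
within $4\sqrt n$ times the minimal worst-case error achievable from all the data up to level $t$.
The number of levels may be infinite, and no stability or observability is assumed.
The factor $\sqrt n$ has the right order:
linear recursions with $n^a$ states, $a\ge1$, cannot guarantee a factor below $\sqrt n/(20a)$.
More generally, for $2\le\la\le\sqrt n$,
the number of states needed to guarantee a factor $\la$
lies between $\exp(cn/\la^2)$ and $\exp(Cn\ln(\la)/\la^2)$.
The recursions are designed offline, and their design is not claimed to be computationally efficient.
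\end{abstract}

\section{Introduction}

Information about an object often comes through a long chain of related objects,
such as the outputs of increasingly accurate codes or the successive states of a physical system.
When the links of the chain are Gaussian, its length is no obstacle.
The Kalman filter \cite{Kal} absorbs one level at a time,
retains a fixed number of linear combinations of the data, and loses nothing.
Recursive co-kriging \cite{LeG} plays a related role for multi-fidelity simulations.

Foucart and Hengartner \cite{FH} replaced the Gaussian links by deterministic bounds,
placing the subject within Optimal Recovery \cite{MicRiv}.
For any number of symmetric convex model sets,
they described a linear estimate of a given linear functional with minimal worst-case error,
and they proposed this result as the start of a dynamical theory.
The weights of their estimate solve a program involving all levels at once.
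These weights change with the functional and with each added level, so all the data are kept.
A dynamical theory calls for a substitute for the Kalman filter.

In mathematical terms, let $f_1,f_2,\ldots$ belong to an $n$-dimensional space and satisfy
$$
f_t-A_tf_{t-1}\in\cK_t,\qquad y_t=\La_tf_t .
$$
We look for a linear recursion $\xi_t=\Phi_t\xi_{t-1}+\Psi_ty_t$ in $\bR^D$
such that estimating $f_t$ from $\xi_t$ alone is at most $\la$ times worse than estimating it from $y_1,\ldots,y_t$.
Can $D$ and $\la$ both be polynomial in $n$, whatever the model and however long the chain?

Control theory has studied such problems since the ellipsoidal filters
of Schweppe \cite{Sch} and of Bertsekas and Rhodes \cite{BerRho}.
These filters have bounded memory and valid error bounds,
but they come with no comparison to the minimal error.
The optimal estimators of Voulgaris \cite{Vou} and of Shamma and Tu \cite{ShaTu}
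come with no bound on the memory in terms of $n$.
For time-invariant systems, filters of prescribed complexity are optimized in \cite{BlaSzn},
and a bounded gap to the exact set of consistent states is obtained in \cite{CWZ} under detectability.
In validated numerics, the remedies to the wrapping effect in \cite{GamSke,Kuh}
have guarantees that deteriorate with the number of steps.
For the static problem of rounding a symmetric polytope presented in a stream,
Woodruff and Yasuda \cite{WooYas} obtain a factor $\sqrt n$ without advance knowledge,
up to a logarithm of the stream length and of a condition number
(see \cite{MMO} for general polytopes).
We are not aware of an earlier result in which the memory and the loss
are both polynomial in $n$ and free of any other parameter.

This article proves such a result for models known in advance,
with $D=O(n^2\log^2(2n))$ and $\la=4\sqrt n$.
It also proves that no linear recursion of polynomial order improves $\la$ by more than a constant factor.
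Advance knowledge is the usual convention in Optimal Recovery, where recovery maps are precomputed.
Here it means that $\Phi_t$ and $\Psi_t$ may depend on all the $A_r,\cK_r,\La_r$, including those with $r>t$.
The following two situations are covered.

\textit{Multi-fidelity hierarchies.}
The model of \cite[Section 3]{FH} reads $f_0\in\cK_0$ and $f_{t-1}-f_t\in\cK_t$, with target $f_0$.
In finite dimension, it fits our setting by taking the pair $(f_0,f_t)$ as the object, which doubles $n$.
The first model set becomes $\{(g,g):g\in\cK_0\}$ and the following ones become $\{0\}\times\cK_t$.

\textit{State estimation under bounded noise.}
A scalar measurement error $v_t\in[-\sigma_t,\sigma_t]$ can be appended to the state
as one more coordinate, which $A_{t+1}$ resets to zero.
Several measurements can be spread over consecutive levels.
Thus, all linear time-varying systems with symmetric convex disturbance sets
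and componentwise bounded measurement errors are included.

\section{Preliminaries, Problem Statement, and Overview of Results}

A subset of a finite-dimensional real vector space is called {\em regular}
if it is nonempty, closed, convex, and symmetric about the origin.
It may be unbounded and may have empty interior.
A regular set is the sum of a compact regular set and of its {\em lineality space}, the largest subspace it contains.
Hence, a linear map sends a regular set onto a regular set,
and sends the lineality space onto the lineality space.
We use the Hahn--Banach theorem in the following form.
\begin{itemize}
\item[(HB)] Let $\cC$ be regular and let $W$ be a subspace.
A linear functional on $W$ which is bounded by $c$ on $W\cap\cC$
has a linear extension to the whole space which is bounded by $c$ on $\cC$.
\end{itemize}
Indeed, one first extends from $W\cap{\rm span}(\cC)$ to ${\rm span}(\cC)$,
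where the gauge of $\cC$ is a seminorm, and the rest is linear algebra.
The letters $c$ and $C$ in asymptotic bounds denote positive absolute constants.

Let $F$ be a real vector space of dimension $n\ge1$.
A {\em model} with $T\le\infty$ levels consists, for each level $t\ge1$,
of a linear map $A_t:F\to F$, a regular set $\cK_t\inc F$, and a linear map $\La_t:F\to\bR^{m_t}$.
A sequence $(f_t)$ is {\em admissible} if
$$
f_0=0\qquad\mbox{and}\qquad f_t-A_tf_{t-1}\in\cK_t\quad\mbox{for all }t\ge1 .
$$
Its data are $y_t=\La_tf_t$.
The set $\cK_1$ expresses the prior knowledge about $f_1$, and $\cK_1=F$ is allowed.
The values $f_t$ of the admissible sequences with $y_1=0,\ldots,y_t=0$ form the regular set $\cU_t$ given by
$$
\cU_0=\{0\},\qquad \cU_t=(A_t\cU_{t-1}+\cK_t)\cap\ker(\La_t).
$$
Let $Q$ be a linear map from $F$ into a normed space.
Since a sequence with zero data cannot be told from its opposite, every map $\Delta$ satisfies
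\begin{equation}\label{Intrinsic}
\sup_{(f_r)\ {\rm admissible}}\|Q(f_t)-\Delta(y_1,\ldots,y_t)\|\ \ge\ \sup_{h\in\cU_t}\|Q(h)\| .
\end{equation}
For a functional $\ell\in F^*$, the right-hand side is denoted by
$$
V_t(\ell):=\sup_{h\in\cU_t}|\ell(h)|\in[0,\infty].
$$
By Smolyak's theorem \cite[Theorem 4.7]{NovWoz}, this is the minimal worst-case error for the estimation of $\ell(f_t)$.

A {\em linear filter of order $D$} is a recursion
$$
\xi_0=0,\qquad \xi_t=\Phi_t\xi_{t-1}+\Psi_ty_t\in\bR^D,
$$
whose matrices $\Phi_t,\Psi_t$ depend on the model but not on the data.
For $\la\ge1$, we call it {\em $\la$-optimal} if, for every level $t$ and every admissible sequence,
\begin{equation}\label{Opt}
\xi_t=0\quad\Longrightarrow\quad f_t\in\la\,\cU_t .
\end{equation}
The next lemma translates this condition into error bounds.

\begin{lem}\label{LemRead}
Fix $t$ and let $\xi_t\in\bR^D$ be a linear function of $y_1,\ldots,y_t$ satisfying \eqref{Opt}.
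Then, with all bounds holding for all admissible sequences:
\begin{enumerate}[(a)]
\item for each $\ell\in F^*$ with $V_t(\ell)<\infty$, there is $\theta\in\bR^D$ such that
$|\ell(f_t)-\langle\theta,\xi_t\rangle|\le\la V_t(\ell)$;
\item there is a map $\Delta:\bR^D\to F$ such that $f_t-\Delta(\xi_t)\in2\la\,\cU_t$;
\item there is a linear map $\Delta:\bR^D\to F$ such that $f_t-\Delta(\xi_t)\in\la\sqrt n\,\cU_t$.
\end{enumerate}
Conversely, (a) implies \eqref{Opt}.
\end{lem}

\begin{proof}
The admissible sequences $(f_1,\ldots,f_t)$ form a regular set.
Apply (HB) to the restriction of $\ell(f_t)$ to the subspace $\{\xi_t=0\}$.
The extension differs from $\ell(f_t)$ by a linear function of $\xi_t$, which gives (a).
The converse is the bipolar theorem.
For (b), let $\Delta(\xi)=f'_t$, where $(f'_r)$ is any admissible sequence producing $\xi$, if there is one.
Then apply \eqref{Opt} to $(f-f')/2$.

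For (c), we follow the usual proof of the Kadec--Snobar theorem.
Applying (a) to a basis defines a linear map $\ell\mapsto\theta(\ell)$ with zero error on the subspace $\{V_t=0\}$.
On a complement of this subspace in $\{V_t<\infty\}$, the function $V_t$ is a norm.
There, John's theorem \cite{Bal} provides a Euclidean norm $\|\cdot\|_2\le V_t$,
elements $\ell_i$ with $V_t(\ell_i)=1$, and weights $c_i>0$
such that $\sum_ic_i\le n$ and $\ell=\sum_ic_i\langle\ell,\ell_i\rangle\ell_i$ for all $\ell$.
With $\theta_i$ associated to $\ell_i$ by (a), set $\theta(\ell)=\sum_ic_i\langle\ell,\ell_i\rangle\theta_i$.
The resulting error is at most
$$
\la\sum_ic_i|\langle\ell,\ell_i\rangle|\le\la\sqrt n\,\|\ell\|_2\le\la\sqrt n\,V_t(\ell).
$$
Extend $\theta$ linearly to $F^*$, let $\Delta$ be its adjoint, and use the bipolar theorem.
\end{proof}

In view of \eqref{Intrinsic}, parts (b) and (c) give recovery maps $Q\circ\Delta$
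within factors $2\la$ and $\la\sqrt n$ of the minimal global worst-case error.
The same $\Delta$ serves all linear quantities of interest $Q$ and all norms.

Let $D(n,\la)$ be the least $D$ such that every model in dimension $n$,
with finitely or infinitely many levels, has a $\la$-optimal linear filter of order at most $D$.
The main result (Theorem \ref{ThmUpper}) is a family of upper bounds on this quantity, starting with
$$
D(n,4\sqrt n)\le Cn^2\log^2(2n).
$$
At this order, linear functionals are estimated within a factor $4\sqrt n$.
Arbitrary linear quantities of interest are recovered within a factor $8\sqrt n$,
or $4n$ if the output must be linear in $\xi_t$.
The second result (Theorem \ref{ThmLower}) gives lower bounds.
It implies that $D(n,\la)\le n^a$ with $a\ge1$ is possible only if $\la\ge\sqrt n/(20a)$.
Together, the two results determine $\ln D(n,\la)$ up to a factor of order $\ln\la$
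for $2\le\la\le\sqrt n$ (Corollary \ref{CorTrade}).

An order that grows like $\log T$ is easy to achieve by summarizing dyadic intervals of levels, in the manner of \cite{BenSax}.
The difficulty is to remove $T$ without letting the losses multiply.
To this end, we attach to each interval a determinant that measures how much information can cross it.
We then arrange the levels in a tree, along whose branches a lower bound on this determinant doubles at each step.
The depth of the tree does not depend on $T$, while a node may have any number of children.
This organization is inspired by Simon's factorization forests \cite{Sim}.
Within a node, any initial run of children is summarized by a bounded number of registers.
Each part of an optimal estimate is approximated only once, and the tree contributes only small additive errors.

\section{Linear Estimation along Paths}\label{SecPaths}

Fix an integer $k\ge1$ and a number $\eps\in(0,1]$. Until the end of Section \ref{SecUpper}, we use the parameters
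\begin{equation}\label{Param}
N=\binom{2n+k-1}{k},\quad \la_0=(6N)^{1/(2k)},\quad \la=(1+\eps)\la_0,\quad
\Gamma=7n,\quad \delta=\Big(\frac{\eps}{100n}\Big)^2,
\end{equation}
and we let $M$ be the least power of two with $M\ge2n^3/\delta$.
Since $2n\le N\le(2n)^k$, we have $1\le\la_0\le\sqrt{12n}$, and therefore
\begin{equation}\label{Gamma}
\la\sqrt n\le\Gamma .
\end{equation}
The filter will produce linear estimates $\wh f_r$ with $f_r-\wh f_r\in\Gamma\cU_r$.
These crude estimates are reused as additional data at the next level, which explains the definitions below.

An {\em interval} is a set $I=(s,t]=\{s+1,\ldots,t\}$ of levels, with $0\le s<t<\infty$.
A {\em path} $p$ on $I$ consists of functionals $p_s,\ldots,p_t\in F^*$
and of elements $a_r\in\bR^{m_r}$ and $b_r,q_r\in F^*$, $r\in I$, such that
\begin{equation}\label{Path}
p_r=b_r+\La_r^*a_r\qquad\mbox{and}\qquad p_{r-1}=A_r^*b_r-q_r\qquad\mbox{for all }r\in I.
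\end{equation}
Its {\em endpoints} are $p_s$ and $p_t$. Its {\em cost} and its {\em reading} are
$$
|p|_I=\sum_{r\in I}\Big[\sup_{g\in\cK_r}|b_r(g)|+\Gamma V_{r-1}(q_r)\Big]
\qquad\mbox{and}\qquad
Y_I(p)=\sum_{r\in I}\Big[\langle a_r,y_r\rangle+q_r(\wh f_{r-1})\Big].
$$
We write $|p|$ when the interval is clear, and empty sums are zero.
Paths on $I$ form a vector space, and those of cost at most one form a regular set.
Paths can be restricted to subintervals, concatenated when their endpoints match,
and extended by zero beyond an endpoint that vanishes.

For arbitrary $x_s,\ldots,x_t\in F$, the relations \eqref{Path} give
\begin{equation}\label{Tele}
p_t(x_t)-p_s(x_s)=\sum_{r\in I}\big[\langle a_r,\La_rx_r\rangle+b_r(x_r-A_rx_{r-1})+q_r(x_{r-1})\big].
\end{equation}
Thus, if $(f_r)$ is admissible and $f_{r-1}-\wh f_{r-1}\in\Gamma\cU_{r-1}$ for all $r\in I$, then
\begin{equation}\label{Error}
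|p_t(f_t)-p_s(f_s)-Y_I(p)|\le|p|_I .
\end{equation}
Apart from the terms $q_r$, this is the summation by parts behind \cite[Theorem 1]{FH}.

Next, let $\cX(I)$ be the regular set of sequences $x=(x_s,\ldots,x_t)$ such that
$$
\La_rx_r=0,\qquad x_r-A_rx_{r-1}\in\cK_r,\qquad x_{r-1}\in\Gamma\cU_{r-1}\qquad\mbox{for all }r\in I .
$$
Restriction maps $\cX(I)$ into $\cX(J)$ whenever $J\inc I$.
The set $\cX((0,t])$ consists exactly of the admissible sequences with zero data up to level $t$.
By \eqref{Tele},
\begin{equation}\label{Conserve}
|p_t(x_t)-p_s(x_s)|\le|p|_I\qquad\mbox{for all }x\in\cX(I).
\end{equation}
Applying this to restrictions of elements of $\cX((0,t])$ yields
\begin{equation}\label{Value}
V_t(p_t)\le V_s(p_s)+|p|_I .
\end{equation}
We also need a converse to \eqref{Conserve}.

\begin{lem}\label{LemDual}
Let $I=(s,t]$ and let $\ell\in F^*$ satisfy $|\ell(x_t)|\le c$ for all $x\in\cX(I)$.
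Then there is a path $p$ on $I$ with $p_t=\ell$, $p_s=0$, and $|p|_I\le c$.
\end{lem}

\begin{proof}
The linear map $x\mapsto(x_r-A_rx_{r-1},x_{r-1})_{r\in I}$ is injective.
Let $W$ be the image of the subspace $\{x:\La_rx_r=0\mbox{ for all }r\in I\}$,
and regard $\ell(x_t)$ as a functional on $W$.
Apply (HB) with $\cC=\prod_{r\in I}(\cK_r\times\Gamma\cU_{r-1})$.
This gives $b_r,q_r\in F^*$ with $\sum_r[\sup_{\cK_r}|b_r|+\Gamma V_{r-1}(q_r)]\le c$ such that
$$
\ell(x_t)-\sum_{r\in I}\big[b_r(x_r-A_rx_{r-1})+q_r(x_{r-1})\big]
$$
vanishes whenever all the $\La_rx_r$ do.
This expression therefore equals $\sum_{r\in I}\langle a_r,\La_rx_r\rangle$ for some vectors $a_r$.
Comparing the coefficients of $x_t$, of $x_r$ for $s<r<t$, and of $x_s$, we find
$$
\ell=b_t+\La_t^*a_t,\qquad b_r+\La_r^*a_r=A_{r+1}^*b_{r+1}-q_{r+1},\qquad 0=A_{s+1}^*b_{s+1}-q_{s+1}.
$$
These identities define the required path.
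\end{proof}

\section{Approximation of Paths from Low-Dimensional Spaces}\label{SecSpaces}

A filter can keep the readings of only a few paths. This section selects three kinds of them.
The first two come from the geometric lemma below.
Its proof combines Barvinok's use of tensor powers \cite{Bar}
with the determinant exchange argument for volumetric spanners \cite{BMV}.

\begin{lem}\label{LemSelect}
Let $R\ge1$ and let $\cB_1\inc\cdots\inc\cB_m\inc R\,\cB_1$ be regular sets in a space of dimension at most $2n$,
with common lineality space $L$.
There are finite sets $S_1\inc\cdots\inc S_m$ such that
$$
S_i\inc\cB_i\inc\la_0\,{\rm conv}(\pm S_i)+L\quad\mbox{for all }i,
\qquad\mbox{and}\qquad {\rm card}(S_m)\le2N(1+k\log_2R).
$$
\end{lem}

\begin{proof}
All the $\cB_i$ have the same span. Working in a complement of $L$ in this span,
we may assume that they are compact with nonempty interior.
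If this complement is $\{0\}$, take $S_i=\{0\}$.
Otherwise, write $\bar v=v^{\otimes k}$.
The tensors $\bar v$, $v\in\cB_1$, span the space of symmetric tensors of order $k$,
which we identify with $\bR^{N'}$, $N'\le N$.
To a list $v_1,\ldots,v_{2N}$, associate the matrix $H=\sum_j\bar v_j\bar v_j^\top$.
Start with a list in $\cB_1$ that maximizes $\det H$. This maximum is positive.

For $i=1,\ldots,m$ in turn, repeat the following exchange
as long as some $v\in\cB_i$ satisfies $\bar v^\top H^{-1}\bar v>3$.
First append $v$ to the list, which multiplies the determinant by more than $4$.
For the enlarged list and its matrix $H$, the $2N+1$ numbers $\bar v_j^\top H^{-1}\bar v_j$ sum to $N'$.
Remove an element for which this number is below $1/2$, which multiplies the determinant by more than $1/2$.
Each exchange thus at least doubles the determinant.
Since $\cB_m\inc R\,\cB_1$, the determinant never exceeds $R^{2kN}$ times its initial value.
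Hence, there are at most $2kN\log_2R$ exchanges in total.

Let $S_i$ consist of all vectors that have appeared in the list by the end of stage $i$.
At that point, every $v\in\cB_i$ satisfies $\bar v=\sum_j\gamma_j\bar v_j$ with $\gamma_j=\bar v_j^\top H^{-1}\bar v$.
Moreover, $\sum_j\gamma_j^2=\bar v^\top H^{-1}\bar v\le3$, so that $\sum_j|\gamma_j|\le\sqrt{6N}$.
For any linear functional $\zeta$, applying $\zeta^{\otimes k}$ gives
$$
|\zeta(v)|^k\le\sqrt{6N}\,\max_j|\zeta(v_j)|^k .
$$
By separation, $v\in\la_0\,{\rm conv}(\pm S_i)$.
\end{proof}

\begin{cor}\label{CorSpaces}
For each interval $I=(s,t]$, there are vector spaces $\cE(I)$ and $\cS(I)$ of paths on $I$ with
$$
\dim\cE(I)\le3N,\qquad \dim\cS(I)\le3N+2kN\log_2(8n^2/\delta),
$$
and with the following properties.
\begin{enumerate}[(i)]
\item For every path $p$ on $I$ of finite cost,
there is $p'\in\cE(I)$ with the same endpoints and with $|p'|\le\la_0|p|$.
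\item Let $u\in I$ and let $\sigma$ be a path on $(s,u]$ with $\sigma_u=0$, $|\sigma|<\infty$, and $V_s(\sigma_s)<\infty$.
There is a path $\sigma'$ on $(s,u]$ with the same endpoints, whose extension by zero belongs to $\cS(I)$, and such that
$$
|\sigma'|\le\la_0\big(|\sigma|+(\delta/n)V_s(\sigma_s)\big).
$$
\end{enumerate}
\end{cor}

\begin{proof}
For (i), apply Lemma \ref{LemSelect} with $R=1$ to the single set $\{(p_s,p_t):|p|_I\le1\}$.
For each selected vector, choose a path of cost at most one with these endpoints.
For each vector in a basis of the lineality space, choose a path of cost zero with these endpoints.
Let $\cE(I)$ be the span of these at most $2N+2n\le3N$ paths.
The claim follows from the homogeneity and convexity of the cost.

For (ii), consider the regular sets
$$
\cB_u=\big\{\sigma_s:\ \sigma\mbox{ is a path on }(s,u],\ \sigma_u=0,\ |\sigma|+(\delta/n)V_s(\sigma_s)\le1\big\},
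\qquad u\in I .
$$
They increase with $u$, by extension by zero, and they lie in $\{V_s\le n/\delta\}$.
Any $\ell\in F^*$ is the left endpoint of the path on $(s,s+1]$ with $a_{s+1}=0$, $b_{s+1}=0$, and $q_{s+1}=-\ell$.
This path has right endpoint zero and cost $\Gamma V_s(\ell)$.
Thus $\cB_{s+1}$ contains $\{V_s\le1/(8n)\}$,
and Lemma \ref{LemSelect} applies with $R=8n^2/\delta$ and $L=\{V_s=0\}$.

For a vector first selected at stage $u$, choose a path on $(s,u]$ witnessing its membership in $\cB_u$.
For a basis of $L$, choose the above paths on $(s,s+1]$, which have cost zero.
Let $\cS(I)$ be the span of the extensions by zero of all these paths.
The inclusion $\cB_u\inc\la_0\,{\rm conv}(\pm S_u)+L$ involves only paths that end by level $u$, so it gives (ii).
\end{proof}

The third kind of path crosses an interval at almost no cost.
For $I=(s,t]$, let $\cP(I)$ be the regular set of paths on $I$ with
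$$
V_s(p_s)+M|p|_I\le1 .
$$
By \eqref{Value}, restriction maps $\cP(I)$ into $\cP(J)$ whenever $J\inc I$.
By \eqref{Conserve}, any $p\in\cP(I)$ and $x\in\cX(I)$ satisfy $|p_t(x_t)|\le\Gamma V_s(p_s)+|p|_I\le\Gamma$.
Define the {\em potential} of $I$ as
$$
\phi(I)=\max\Big\{\delta^{-j}\,\big|\det\big[g_t^\alpha(x_t^\beta)\big]_{\alpha,\beta=1}^j\big|:\
j\ge0,\ g^1,\ldots,g^j\in\cP(I),\ x^1,\ldots,x^j\in\cX(I)\Big\},
$$
where the empty determinant equals one.
The determinants vanish for $j>n$, so that
\begin{equation}\label{Range}
1\le\phi(I)\le(n\Gamma/\delta)^n .
\end{equation}
The maximum is attained. Indeed, as the pairing $p_t(x_t)$ is bounded,
the lineality spaces of $\cP(I)$ and $\cX(I)$ do not contribute to it,
so one may maximize over compact sets.
For each $I$, we fix a maximizer and call its paths $g^1,\ldots,g^j$, $j\le n$, the {\em skeleton} of $I$.
The next lemma says that this skeleton also serves every subinterval of comparable potential.
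It adapts the maximal-volume principle of matrix approximation \cite{GorTyr}.

\begin{lem}\label{LemSkel}
Let $J=(v,w]\inc I=(s,t]$ satisfy $\phi(J)\le2\phi(I)$, and let $g^1,\ldots,g^j$ be the skeleton of $I$.
For every $p\in\cP(J)$, there are $\gamma_1,\ldots,\gamma_j\in[-4,4]$ and a path $\kappa$ on $J$ such that
$$
\kappa_w=p_w-\sum_\alpha\gamma_\alpha g^\alpha_w,\qquad \kappa_v=0,\qquad |\kappa|_J\le4\delta .
$$
\end{lem}

\begin{proof}
Let $x^1,\ldots,x^j$ complete the maximizer for $\phi(I)$,
and set $G=[g^\alpha_t(x^\beta_t)]$ and $G'=[g^\alpha_w(x^\beta_w)]$.
We claim that
\begin{equation}\label{Det}
|\det G'|\ge\frac12|\det G|=\frac12\delta^j\phi(I)\ge\frac14\delta^j\phi(J).
\end{equation}
Only the first inequality needs proof, and only for $j\ge1$.
Each minor of $G$ of size $j-1$ is at most $\delta^{j-1}\phi(I)$ in absolute value,
so the entries of $G^{-1}$ are bounded by $1/\delta$.
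By \eqref{Conserve}, the entries of $G'-G$ are bounded by $1/M$.
The absolute row sums of $G^{-1}(G'-G)$ are then at most $n^2/(\delta M)\le1/(2n)$.
Every eigenvalue of $G^{-1}G'$ thus has modulus at least $1-1/(2n)$,
and \eqref{Det} follows from $(1-1/(2n))^n\ge1/2$.

Choose $\gamma$ so that $\ell:=p_w-\sum_\alpha\gamma_\alpha g^\alpha_w$ vanishes at $x^1_w,\ldots,x^j_w$.
The restrictions to $J$ of the $g^\alpha$ and the $x^\beta$ compete in the definition of $\phi(J)$, and so does $p$.
Cramer's rule and \eqref{Det} therefore give $|\gamma_\alpha|\le\delta^j\phi(J)/|\det G'|\le4$.
Now let $x\in\cX(J)$, and border $G'$ with a row for $p$ and a column for $x$.
The bordered matrix has determinant $\ell(x_w)\det G'$. Consequently,
$$
|\ell(x_w)|\le\delta^{j+1}\phi(J)/|\det G'|\le4\delta .
$$
Lemma \ref{LemDual} provides the path $\kappa$.
\end{proof}

\section{Near-Optimal Filters of Bounded Order}\label{SecUpper}

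We can now establish the main result.

\begin{thm}\label{ThmUpper}
Let $n,k\ge1$ be integers, let $\eps\in(0,1]$, and set $N=\binom{2n+k-1}{k}$.
Every model in dimension $n$, with finitely or infinitely many levels,
has a linear filter, whose matrices may depend on the entire model, of order
$$
D\le C\,k\,N\,n\,\log^2(2n/\eps)
$$
which is $\la$-optimal for $\la=(1+\eps)(6N)^{1/(2k)}$.
In particular, taking $k=1$ and $\eps=1/7$,
it has a $4\sqrt n$-optimal linear filter of order at most $Cn^2\log^2(2n)$.
\end{thm}

We first describe the filter when $T$ is finite.

\textit{The tree.}
A node of depth $d$ will be an interval $I$ with $\phi(I)\ge2^d$.
The root is $(0,T]$, of depth zero.
Given a node $I=(s,t]$ of depth $d$, define its {\em cut points} $s=s_0<s_1<\cdots<s_m\le t$ by
$$
s_{i+1}=\min\big\{u\in(s_i,t]:\ \phi((s_i,u])<2^{d+1}\big\},
$$
stopping when this set is empty.
The intervals $J=(s_i,s_{i+1}]$ are the {\em pieces} of $I$. They satisfy
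\begin{equation}\label{Piece}
\phi(J)\le2\phi(I).
\end{equation}
The {\em children} of $I$ are the nonempty sets among $(s_i,s_{i+1}-1]$, $0\le i<m$, and $(s_m,t]$.
By construction, they have potential at least $2^{d+1}$, and they are nodes of depth $d+1$.
(If $m=0$, the only child is the same interval at the next depth.)
The children are disjoint and cover $I\setminus\{s_1,\ldots,s_m\}$.
By \eqref{Range} and \eqref{Param}, the number of nodes containing a given level is at most
\begin{equation}\label{Depth}
d_*:=1+n\log_2(7n^2/\delta)\le n\big(18+4\log_2(n/\eps)\big)\le22n^2/\eps .
\end{equation}
For $b\in\{1,2,4,\ldots,M\}$, the {\em blocks of size $b$} of the node $I$
are the intervals $(s_{ib},s_{(i+1)b}]$ with $(i+1)b\le m$.

\textit{The registers.}
Let $u$ be a level in a node $I=(s,t]$.
Let $s_i$ be the last cut point of $I$ with $s_i\le u$, and set $z=s_{M\lfloor i/M\rfloor}$.
The registers of $I$ at level $u$ are the following readings.
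\begin{itemize}
\item[(R1)] The readings $Y_{(s,u]}(g^\alpha)$ and $Y_{(s,z]}(g^\alpha)$ of the skeleton paths of $I$.
\item[(R2)] The readings $Y_{(s,u]}$ of a fixed basis of $\cS(I)$.
\item[(R3)] For each size $b$, the readings $Y_{B\cap(0,u]}$ of a fixed basis of $\cE(B)$,
where $B$ is either the block of size $b$ containing $u$
or the last block of size $b$ ending at or before $u$, whenever these exist.
\end{itemize}
The vector $\xi_u$ lists the registers of all nodes containing $u$, padded with zeros.
By Corollary \ref{CorSpaces}, a node has at most
$$
2n+3N+2kN\log_2(8n^2/\delta)+6N(1+\log_2M)\le CkN\log(2n/\eps)
$$
registers. Multiplying by $d_*$ gives the announced order.

The key property of these registers is isolated below.

\begin{lem}\label{LemPrefix}
With the above notation, suppose that $i\ge1$, and let $p$ be a path on $(s,s_i]$ with $V_s(p_s)+|p|\le1$.
There is a path $p'$ on $(s,s_i]$ with the same endpoints, with
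$$
|p'|\le\la_0(|p|+33\delta),
$$
and whose reading is a linear combination of the registers of $I$ at level $u$.
\end{lem}

\begin{proof}
Set $i_0=M\lfloor i/M\rfloor$, so that $z=s_{i_0}$.
The binary expansion of $i-i_0$ splits $(z,s_i]$ into blocks of distinct sizes,
each being the last block of its size that ends at or before $u$.
On each such block $B$, replace $p$ by an element of $\cE(B)$ using Corollary \ref{CorSpaces}(i).
The cost is multiplied by at most $\la_0$, and the readings are available from (R3).
If $i_0=0$, we are done. Otherwise, it remains to treat the restriction of $p$ to $(s,z]$, which we still call $p$.

Let $B=(s_{i_0-M},z]$, which is the last block of size $M$ ending at or before $u$.
Since $|p|\le1$, one of its $M$ pieces, say $J=(v,w]$, satisfies $|p|_J\le1/M$.
We also have $V_v(p_v)\le1$ by \eqref{Value}, so the restriction of $p/2$ to $J$ lies in $\cP(J)$.
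By \eqref{Piece}, Lemma \ref{LemSkel} applies.
After multiplication by two, it yields a combination $g=\sum_\alpha\gamma_\alpha g^\alpha$ of skeleton paths
with $|\gamma_\alpha|\le8$, and a path $\kappa$ on $J$, such that
$$
\kappa_w=p_w-g_w,\qquad\kappa_v=0,\qquad|\kappa|\le8\delta,
\qquad|g|_I\le8n/M\le4\delta,\qquad V_s(g_s)\le8n .
$$
Set $e=p-g$ on $(s,z]$. We split it as $e=h+\sigma$, where the paths $h$ and $\sigma$ are the concatenations
$$
\begin{array}{c|ccc}
 &\mbox{on }(s,v]&\mbox{on }(v,w]&\mbox{on }(w,z]\\ \hline
h&0&\kappa&e\\
\sigma&e&e-\kappa&0
\end{array}
$$
(the first or last column may be void). Their costs satisfy
$$
|h|+|\sigma|\le|e|+2|\kappa|\le|p|+20\delta .
$$
The path $h$ is the extension by zero of a path on $B$ with zero left endpoint.
Corollary \ref{CorSpaces}(i) replaces it by a path $h'$ of the same kind,
with the same endpoints, with $|h'|\le\la_0|h|$, and with reading available from (R3).

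The path $\sigma$ satisfies $\sigma_z=0$ and $V_s(\sigma_s)=V_s(p_s-g_s)\le9n$.
Corollary \ref{CorSpaces}(ii) replaces it by a path $\sigma'$ with the same endpoints and with $|\sigma'|\le\la_0(|\sigma|+9\delta)$.
The reading of $\sigma'$ equals the reading on $(s,u]$ of its extension by zero, so it is available from (R2).

Finally, the reading of $g$ on $(s,z]$ is available from (R1).
The path $g+h'+\sigma'$ on $(s,z]$ has the same endpoints as $p$,
and its cost is at most $4\delta+\la_0(|p|+29\delta)\le\la_0(|p|+33\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUpper}, finitely many levels]
The tree and all the selected paths depend only on the model.
We show by induction on $u$ that $\xi_u$ is a linear function of $(\xi_{u-1},y_u)$, that \eqref{Opt} holds at level $u$,
and that there is a linear function $\wh f_u$ of $\xi_u$ with $f_u-\wh f_u\in\Gamma\cU_u$ for all admissible sequences.
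We start with $\xi_0=0$ and $\wh f_0=0$.

Assume the claims below level $u$, so that all readings up to level $u$ are defined.
Inspection of (R1)--(R3) shows that each register at level $u$ is obtained
from zero or from a register at level $u-1$,
by adding either nothing or a single term $\langle a_u,y_u\rangle+q_u(\wh f_{u-1})$.
As $\wh f_{u-1}$ is linear in $\xi_{u-1}$, we obtain $\xi_u=\Phi_u\xi_{u-1}+\Psi_uy_u$.

Consider an admissible sequence with $\xi_u=0$, and let $\ell\in F^*$ satisfy $V_u(\ell)\le1$.
Lemma \ref{LemDual} gives a path $p$ on $(0,u]$ with $p_u=\ell$, $p_0=0$, and $|p|\le1$.
Let $I_0\supseteq\cdots\supseteq I_d$ be the nodes containing $u$,
let $c_0=0,c_1,\ldots,c_d$ be their left ends, and set $c_{d+1}=u$.
Since $u$ lies in no child of $I_d$, it is a cut point of $I_d$.
Hence, for each $j\le d$, the last cut point of $I_j$ not exceeding $u$ is $c_{j+1}$.
By \eqref{Value},
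$$
V_{c_j}(p_{c_j})+|p|_{(c_j,c_{j+1}]}\le|p|_{(0,u]}\le1 .
$$
We may therefore apply Lemma \ref{LemPrefix} in the node $I_j$
to the restriction of $p$ to $(c_j,c_{j+1}]$, whenever the latter is nonempty.
All these replacements preserve endpoints, so they concatenate into a path $p'$ on $(0,u]$ with $p'_u=\ell$ and $p'_0=0$.
By \eqref{Depth} and \eqref{Param},
$$
|p'|\le\la_0(|p|+33\,\delta\,d_*)\le\la_0(1+\eps)=\la .
$$
The reading of $p'$ is a linear function of $\xi_u$, hence is zero.
By the induction hypothesis, \eqref{Error} applies and gives $|\ell(f_u)|\le\la$.
The bipolar theorem yields $f_u\in\la\,\cU_u$, which is \eqref{Opt}.
Lemma \ref{LemRead}(c) and \eqref{Gamma} now supply $\wh f_u$, completing the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUpper}, infinitely many levels]
For each $t$, keep only a maximal set of rows of $\La_t$
that are linearly independent on the span of $A_t\cU_{t-1}+\cK_t$.
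This does not change the sets $\cU_t$, so it is enough to treat the reduced model.
In this model, the admissible sequences with $y_1=0,\ldots,y_{t-1}=0$ produce vectors $y_t$ that span $\bR^{m_t}$.
By induction, the admissible data $(y_1,\ldots,y_t)$ span $\bR^{m_1+\cdots+m_t}$.

For each finite $T$, take the filter constructed above for the first $T$ levels.
For $t\le T$, let $Z_t^T$ be the span of the coordinates of $\xi_t$, viewed as functionals of $(y_1,\ldots,y_t)$. Then
$$
\dim Z_t^T\le D\qquad\mbox{and}\qquad Z_t^T\inc Z_{t-1}^T\oplus(\bR^{m_t})^* .
$$
By compactness of Grassmannians and a diagonal extraction, there is a sequence $T\to\infty$
along which, for every $t$, the space $Z_t^T$ has eventually constant dimension and converges to a space $Z_t$.
Both displayed properties pass to the limit.
Choosing $D$ functionals spanning each $Z_t$ therefore defines a linear filter of order $D$.

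Fix $t$ and $\ell$ with $V_t(\ell)<\infty$.
Lemma \ref{LemRead}(a) provides functionals $\zeta^T\in Z_t^T$ that estimate $\ell(f_t)$ with error at most $\la V_t(\ell)$.
Any two of them differ by at most $2\la V_t(\ell)$ on the admissible data, which form a spanning set.
They are thus bounded, and any of their limit points lies in $Z_t$ and obeys the same error bound.
The converse in Lemma \ref{LemRead} shows that the limit filter is $\la$-optimal.
\end{proof}

\begin{rk}
Three comments delimit the scope of Theorem \ref{ThmUpper}.
\begin{enumerate}[a)]
\item The filter is causal in the data, but its design is not causal in the model.
The paths attached to an interval must be known from the start of that interval.
\item Running the filter takes two matrix--vector products per level.
Designing it involves nonconvex maximizations of determinants and, for $T=\infty$, a compactness argument.
We do not claim an efficient design algorithm.
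\item The theorem does not settle whether a factor polynomial in $n$
can be achieved with order $n$, as for the Kalman filter, or even with order $O(n)$.
\end{enumerate}
\end{rk}

\section{Lower Bounds on the Order of Linear Filters}

This last section shows that the factor $\sqrt n$ is inherent to linear filters of polynomial order.
The examples have $A_t={\rm Id}$, as in the multi-fidelity model, and one scalar observation per level.

\begin{thm}\label{ThmLower}
Let $n\ge2$ and $\la\ge1$. Suppose that $c_1,\ldots,c_m$ are unit vectors in $\bR^{n-1}$
with $|\langle c_i,c_j\rangle|\le1/(2\la)$ for $i\ne j$.
Then there is a model in dimension $n$ with $2m+1$ levels
for which every $\la$-optimal linear filter has order at least $m/(2\la)$.
\end{thm}

\begin{proof}
Write the elements of $F=\bR^{n-1}\times\bR$ as $(x,z)$, and take $A_t={\rm Id}$.
For $j=1,\ldots,m$, set
$$
\cK_1=F,\qquad\cK_{2j}=\{0\}\times[-1,1],\qquad\cK_{2j+1}=\{0\}\times\bR .
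$$
We observe $z$ at odd levels and $\langle c_j,x\rangle+z$ at level $2j$.
Along an admissible sequence, $x$ is constant from level one on.
Zero data force $|\langle c_i,x\rangle|\le1$ for all $i$,
so the functionals $\ell_i(x,z)=\langle c_i,x\rangle$ satisfy $V_T(\ell_i)\le1$ at $T=2m+1$.

Consider a $\la$-optimal linear filter of order $D$,
and restrict attention to the admissible sequences with $z=0$ at all odd levels.
Their remaining data are $y_{2j}=\langle c_j,x\rangle+v_j$, where $x\in\bR^{n-1}$ and $v\in[-1,1]^m$ are arbitrary.
The state $\xi_T\in\bR^D$ is a linear function of these $m$ numbers.
By Lemma \ref{LemRead}(a), there is a matrix $W\in\bR^{m\times m}$ of rank at most $D$ such that
$$
\Big|\langle c_i,x\rangle-\sum_jW_{ij}\big(\langle c_j,x\rangle+v_j\big)\Big|\le\la
\qquad\mbox{for all }i,\ x,\ v .
$$
This forces $\sum_jW_{ij}c_j=c_i$ and $\sum_j|W_{ij}|\le\la$.
Taking the inner product of the first relation with $c_i$ gives $1\le W_{ii}+1/2$.
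The second relation bounds the moduli of the eigenvalues of $W$ by $\la$,
and at most $D$ of these eigenvalues are nonzero. Thus $m/2\le{\rm tr}(W)\le D\la$.
\end{proof}

Two standard families of nearly orthogonal vectors now lead to the bounds announced earlier.

\begin{cor}\label{CorTrade}
The order needed by $\la$-optimal linear filters obeys the following bounds.
\begin{enumerate}[(i)]
\item One has $D(n,4\sqrt n)\le Cn^2\log^2(2n)$.
Conversely, if $D(n,\la)\le n^a$ with $a\ge1$ and $\la\ge1$, then $\la\ge\sqrt n/(20a)$.
\item For every $\la>1$, there is a constant $C_\la$ such that $D(n,\la)\le C_\la^{\,n}$ for all $n$.
\item For $2\le\la\le\sqrt n$,
$$
\frac{n}{64\la^2}\ \le\ \ln D(n,\la)\ \le\ C\,\frac{n\ln\la}{\la^2}.
$$
\end{enumerate}
\end{cor}

\begin{proof}
(i) The upper bound is part of Theorem \ref{ThmUpper}. The converse is trivial for $n\le4$.
For $n\ge5$, let $q$ be the largest prime with $q^2\le n-1$. Bertrand's postulate gives $n\le4q^2\le q^4$.
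If $2\la>q$, then $\la>\sqrt n/4$, so suppose that $2\la\le q$.
Following DeVore \cite{DeV}, associate to each polynomial of degree at most $r=\lfloor q/(2\la)\rfloor$ over $\mathbb{F}_q$
the indicator vector of its graph, divided by $\sqrt q$.
These are $q^{r+1}$ unit vectors in $\bR^{q^2}$.
Since two distinct graphs share at most $r$ points, their inner products lie in $[0,1/(2\la)]$.
Theorem \ref{ThmLower} gives
$$
q^{4a}\ge D(n,\la)\ge q^{r+1}/(2\la)\ge q^r .
$$
Hence $q/(2\la)\le r+1\le5a$, and $\la\ge q/(10a)\ge\sqrt n/(20a)$.

(ii) Take $k=jn$ in Theorem \ref{ThmUpper}. Then $N\le\binom{2n+k}{2n}\le(e(j+2)/2)^{2n}$, so that
$$
(6N)^{1/(2k)}\le\big(\sqrt6\,e(j+2)/2\big)^{1/j}.
$$
The right-hand side tends to one as $j\to\infty$, and it suffices to choose $j$ and $\eps$ in terms of $\la$.

(iii) For $2\le\la\le14$, the upper bound follows from (ii) with the factor $2$.
For $\la\ge14$, take $\eps=1$ and $k=\lceil196n/\la^2\rceil$, so that $k\le n$ and $k\le197n/\la^2$.
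Then $N\le(3en/k)^k\le(\la^2/24)^k$, whence $2(6N)^{1/(2k)}\le\la$.
Theorem \ref{ThmUpper} gives $\ln D(n,\la)\le2k\ln\la+C\ln n$.
Moreover, $\ln n\le2n\la^{-2}\ln\la$, because $\la^{-2}\ln\la$ decreases on $[2,\sqrt n]$.

For the lower bound, draw $m=\lfloor\exp((n-1)/(16\la^2))\rfloor$ independent random sign vectors in $\bR^{n-1}$ and normalize them.
By Hoeffding's inequality, a given pair has an inner product exceeding $1/(2\la)$ in absolute value
with probability at most $2\exp(-(n-1)/(8\la^2))\le2/m^2$.
With positive probability, no pair does, and Theorem \ref{ThmLower} gives $m\le2\la D$, where $D=D(n,\la)$.
We also have $D\ge n$, since $\cK_1=F$ and $\La_1={\rm Id}$ force $\xi_1$ to be injective.
As $n\ge\la^2\ge2\la\ge4$, we obtain
$$
\exp\big((n-1)/(16\la^2)\big)\le m+1\le D^2+1\le D^3 .
$$
Therefore $\ln D\ge(n-1)/(48\la^2)\ge n/(64\la^2)$.
\end{proof}

\end{document}
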